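# The Floating-Point Complexity of the Separable Convex Quadratic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

In exact arithmetic, a separable convex quadratic can be minimized over a box and a knapsack constraint in linear time. We study this problem in floating-point arithmetic with $p$-bit significands and unbounded exponents, for feasible instances with $n\le 2^p$ variables, finite bounds, and a positive semidefinite diagonal.

A deterministic algorithm uses $O(n)$ operations and has a relative error of essentially one unit roundoff, in the 1-norm weighted by the knapsack coefficients. No condition number enters the bound. A randomized algorithm returns the correctly rounded solution and the exact active set, with failure probability at most $2^{-2p}$. It uses $O(n\log n)$ operations once a constant number of random primes have been chosen.

For algorithms that access the data through rounded arithmetic and comparisons, and fail with probability at most $n^{-2}$, the exact active set requires $\Omega(n\log n)$ operations. This holds even for projection onto the simplex.

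Additional Key Words and Phrases: continuous quadratic knapsack, rounding error analysis, correct rounding, break point search, lower bound

## 1. INTRODUCTION

The subject of this paper is the problem

$$\min_{\mathbf x\in\mathbb R^n}\ \tfrac12\mathbf x^{\mathsf T}\mathbf D\mathbf x-\mathbf y^{\mathsf T}\mathbf x\quad\text{subject to}\quad \boldsymbol\ell\le\mathbf x\le\mathbf u,\quad \mathbf a^{\mathsf T}\mathbf x=b, \tag{1}$$

where $\mathbf D$ is diagonal with diagonal $\mathbf d\ge\mathbf 0$. We assume throughout that the bounds are finite and that (1) is feasible. Special cases include quadratic resource allocation, the continuous linear knapsack problem, and projection onto the simplex.

Most algorithms for (1) search for the multiplier $\lambda$ of the knapsack constraint and then, for $d_i>0$, set

$$x_i=\operatorname{mid}\bigl(\ell_i,\ (y_i-\lambda a_i)/d_i,\ u_i\bigr). \tag{2}$$

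Sorting the break points gives $O(n\log n)$ time [Helgason et al. 1980], and median search gives $O(n)$ [Brucker 1984]. Other approaches are variable fixing [Bitran and Hax 1981; Kiwiel 2008], secant and Newton iterations [Dai and Fletcher 2006; Cominetti et al. 2014], and dynamic thresholds [Condat 2016; Liu et al. 2026]. Cui et al. [2026] treat general integer constraint matrices in rational arithmetic. The operation counts in this literature assume exact arithmetic. Implementations guard against rounding, but we know of no proved bound on their error.

Two observations of Davis, Hager, and Hungerford [2016] suggest that the exactness assumption matters. First, their quadratic-time example for Newton-type methods degenerates in double precision. Second, they identify small and vanishing $d_i$ as the difficult case for these methods, and their code NAPHEAP is designed to handle it.

Small $d_i$ also threaten accuracy. Let $\epsilon=2^{-p}$ be the unit roundoff, and take

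$$\mathbf a=\mathbf y=\mathbf u=(1,1),\qquad \boldsymbol\ell=\mathbf 0,\qquad \mathbf d=(\epsilon,\epsilon),\qquad b=1. \tag{3}$$

The solution is $(\frac12,\frac12)$, but (2) gives $(0,0)$ or $(1,1)$ for *every* floating-point $\lambda$. Raising $y_1$ to the next floating-point number moves the solution to $(1,0)$, so a small backward error in $\mathbf y$ does not imply an accurate answer. Rational arithmetic is an expensive remedy. Its cost grows with the exponents of the data, and when the $d_i$ are distinct $p$-bit primes, the exact solution can occupy $\Theta(n^2)$ words.

We therefore ask how many floating-point operations an accurate solution requires. The model has unbounded exponents and $n\le2^p$, and the data are accessed only through rounded arithmetic and comparisons. Let $\|\mathbf x\|_a=\sum_i|a_ix_i|$. We prove three results.

- A deterministic algorithm with $O(n)$ operations returns $\hat{\mathbf x}$ satisfying $\|\hat{\mathbf x}-\mathbf x^*\|_a\le(\epsilon+\epsilon^2)\|\mathbf x^*\|_a$ for an exact solution $\mathbf x^*$ (Theorem 4.1). This is essentially the error of rounding $\mathbf x^*$. It holds even where the solution depends discontinuously on the data.
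- A randomized algorithm rounds every component of $\mathbf x^*$ correctly and finds the exact active set, with failure probability at most $\epsilon^2$ (Theorem 6.1). It uses $O(n\log n)$ operations, plus $p^{O(1)}$ to choose random primes. If every nonzero $d_i$ is a power of two, as in Euclidean projection, no randomization is needed.
- The exact active set requires $\Omega(n\log n)$ operations when the failure probability is at most $n^{-2}$ (Theorem 3.1). So in this model, the linear bound holds for accuracy in $\|\cdot\|_a$ and fails for componentwise accuracy.

The closest precedent for the first result is the work of Vavasis [1994] on equilibrium systems, which gives error bounds independent of a diagonal weight matrix but has no inequality constraints.

The second result needs accurate sums of *quotients*. Sorting suffices for sums of floating-point numbers [Priest 1991; Demmel and Hida 2003]. Quotients are usually handled with a product tree of long integers, or with single-precision methods that take quadratic time in the worst case [Brönnimann et al. 1999]. Section 5 instead combines three known devices:

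- digit extraction by modular exponentiation [Bailey et al. 1997];
- binary search with random fingerprints [Karp and Rabin 1987; Nisan 1993];
- splitting at large exponent gaps [Cucker et al. 1999].

The third result adapts the use of set equality as an obstacle to exact summation [Goodrich and Eldawy 2016], and the convexity argument for linear decision trees [Dobkin and Lipton 1979].

Section 2 describes the arithmetic and the break points. Section 3 proves the lower bound, and Section 4 gives the linear-time algorithm. Section 5 treats sums of quotients, and Section 6 applies them to correct rounding.

**Notation.** $\operatorname{mid}$ is the median of three numbers, and $x^\pm=\max(\pm x,0)$. We write $\mathbb F_q=\{m2^e: m,e\in\mathbb Z,\ |m|<2^q\}$ and call the elements of $\mathbb F_p$ *floats*. Rounding to the nearest float, with ties to even, is denoted by $\operatorname{fl}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are independent of $n$, $p$, and the data.

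## 2. ARITHMETIC AND BREAK POINTS

The data of (1) are floats, $p\ge8$, and $2\le n\le2^p$. The machine has cells holding floats and cells holding $O(\log n)$-bit integers. The constants $0$, $1$, and $\epsilon$ are available. Each of the following is one *operation*:

- a rounded $+,-,\times$, or $\div$, or a comparison of floats;
- a move, an integer instruction, or a conversion from integer to float;
- the drawing of a random bit.

Floats influence the integer cells and the flow of control only through comparisons. In particular, no instruction reads an exponent as an integer.

A *short number* is a quotient of two sums, each consisting of a bounded number of floats. We use the following standard facts.

PROPOSITION 2.1. *Each of the following takes $O(1)$ operations:*

1. *an exact arithmetic operation or comparison on short numbers;*
2. *approximating a short number by a sum of $O(C)$ floats with relative error at most $\epsilon^C$, for fixed $C$;*
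3. *finding $\operatorname{fl}(x)$ and the floats adjacent to a short number $x$;*
4. *writing a float as a $p$-bit integer times a power of two;*
5. *arithmetic on $O(p)$-bit integers, including division with remainder.*

Parts 1 and 2 are expansion arithmetic and long division [Dekker 1971; Priest 1991; Shewchuk 1997]. Parts 3 and 4 follow because the successor of a float can be computed in $O(1)$ operations [Rump et al. 2009]. Part 5 follows by rounding the components of an approximate quotient to integers, which for a small positive float is done by adding and subtracting $2^{p-1}$.

We will often use the following consequence. Suppose a quantity is built from nonnegative short numbers by $n^{O(1)}$ steps, each an addition or a multiplication by a nonnegative short number. No cancellation occurs. Applying part 2 after each step therefore gives any prescribed relative accuracy $2^{-O(p)}$, at $O(1)$ operations per step.

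A variable with $a_i=0$ can be optimized and correctly rounded on its own, and changing the sign of a variable is exact. We therefore take $\mathbf a>\mathbf 0$. We also exclude the trivial case $\boldsymbol\ell=\mathbf u$.

When some $d_i$ vanish, $\lambda$ does not determine $\mathbf x$. We use a parameter $\tau=(\lambda,s)\in\mathbb R^2$, ordered lexicographically. If $d_i>0$, define $x_i(\tau)$ by (2). If $d_i=0$, define

$$x_i(\tau)=\begin{cases}u_i&\text{if }\lambda<y_i/a_i,\\ \operatorname{mid}(\ell_i,-s,u_i)&\text{if }\lambda=y_i/a_i,\\ \ell_i&\text{if }\lambda>y_i/a_i.\end{cases}$$

The point $\mathbf x(\tau)$ minimizes the Lagrangian with multiplier $\lambda$ over the box. Hence it solves (1) with $b$ replaced by $\mathbf a^{\mathsf T}\mathbf x(\tau)$. Put $\phi(\tau)=\mathbf a^{\mathsf T}\mathbf x(\tau)-b$. Every $x_i$ is nonincreasing in $\tau$, so

$$\|\mathbf x(\tau)-\mathbf x(\tau')\|_a=|\phi(\tau)-\phi(\tau')|. \tag{4}$$

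For $v\in[\ell_i,u_i]$, variable $i$ takes the value $v$ at the parameter

$$\kappa_i(v)=\bigl((y_i-d_iv)/a_i,\ -v\bigr).$$

The *break points* of variable $i$ are $\kappa_i(u_i)$, $\kappa_i(\ell_i)$, and, if $\ell_i<0<u_i$, also $\kappa_i(0)$. The last one is included to prevent cancellation.

LEMMA 2.2. *Let $\alpha=(\lambda_\alpha,s_\alpha)<\beta=(\lambda_\beta,s_\beta)$. For $\tau=(\lambda,s)\in[\alpha,\beta]$, put*

$$\theta=\frac{\lambda-\lambda_\alpha}{\lambda_\beta-\lambda_\alpha}\ \text{ if }\lambda_\alpha<\lambda_\beta,\qquad \theta=\frac{s-s_\alpha}{s_\beta-s_\alpha}\ \text{ otherwise}. \tag{5}$$

*If variable $i$ has no break point strictly between $\alpha$ and $\beta$, then*

$$x_i(\tau)=(1-\theta)x_i(\alpha)+\theta x_i(\beta)\quad\text{and}\quad x_i(\alpha)x_i(\beta)\ge0.$$

PROOF. If $x_i(\alpha)>0>x_i(\beta)$, then monotonicity places $\kappa_i(0)$ strictly between $\alpha$ and $\beta$. This proves the second claim.

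If $\beta\le\kappa_i(u_i)$ or $\alpha\ge\kappa_i(\ell_i)$, then $x_i$ is constant on $[\alpha,\beta]$. Otherwise $\kappa_i(u_i)\le\alpha<\beta\le\kappa_i(\ell_i)$. If $d_i>0$, this gives $x_i=(y_i-\lambda a_i)/d_i$ on the interval. If $d_i=0$, it gives $\lambda_\alpha=\lambda_\beta$ and $x_i=-s$. In both cases $x_i$ is affine in $\theta$. □

Thus $\mathbf x(\tau)$ traces a polygonal path from $\mathbf u$, at the first break point, to $\boldsymbol\ell$, at the last. By feasibility $\phi$ has a zero, and by (4) all zeros give the same point. This point solves (1), and we denote it by $\mathbf x^*$.

## 3. WORST CASE COST OF AN EXACT ANSWER

THEOREM 3.1. *Consider an algorithm that, given $\mathbf y\in\mathbb F_p^n$, determines which components of the projection of $\mathbf y$ onto the unit simplex are zero. If it fails with probability at most $n^{-2}$ on each input, then it uses $\Omega(n\log n)$ operations in the worst case. For deterministic algorithms, this holds already for inputs with $2^{-O(np)}\le|y_i|\le1$.*

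The theorem applies in particular to any algorithm with componentwise relative error less than one.

The proof rests on a lemma about sums. Put $M=2p+8$. For a vector $\mathbf t$ of $2m$ negative integers, let

$$\mathbf z(\mathbf t)=\bigl(-2^{Mt_1},\dots,-2^{Mt_m},\ 2^{Mt_{m+1}},\dots,2^{Mt_{2m}}\bigr),$$

and let $S(\mathbf t)$ be the sum of its entries.

LEMMA 3.2. *Suppose an algorithm receives $\mathbf z(\mathbf t)$ and distinguishes $S(\mathbf t)=0$ from $S(\mathbf t)<0$ in at most $T$ operations.*

1. *If it is deterministic, and correct whenever all $t_k\ge-2m$, then $3^T\ge m!$.*
2. *If it fails with probability at most $1/(4m^2)$ for each $\mathbf t$, then $6^T\ge m!/2$.*

PROOF. Fix the random bits. We associate with each execution a *trace*, a string with at most one ternary symbol per operation. By induction, the trace so far will determine the flow of control, the integer cells, and a formula $c\,2^{M\mathbf g^{\mathsf T}\mathbf t}$ for each floating cell, where $c\in\mathbb F_p$ and $\mathbf g\in\mathbb Z^{2m}$.

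Rounding commutes with scaling by powers of two. Multiplications and divisions therefore preserve this description, as do operations with a zero operand.

Consider an addition, subtraction, or comparison of nonzero operands described by $(c_1,\mathbf g_1)$ and $(c_2,\mathbf g_2)$. Let $\boldsymbol\gamma=\mathbf g_1-\mathbf g_2$, and let $\nu$ be an integer nearest to $M^{-1}\log_2|c_2/c_1|$. Append the sign of $\boldsymbol\gamma^{\mathsf T}\mathbf t-\nu$ to the trace.

If this sign is nonzero, it identifies an operand that is at least $2^{p+4}$ times the other in magnitude. That operand determines the rounded result or the comparison. If the sign is zero, the rounded result is $\operatorname{fl}(c_1\pm c_22^{-M\nu})\,2^{M\mathbf g_1^{\mathsf T}\mathbf t}$, and the comparison is again determined. This completes the induction.

**Part 1.** For a permutation $\pi$ of $\{1,\dots,m\}$, take $t_k=-2k$ and $t_{m+k}=-2\pi(k)$. Then $S=0$. Suppose two permutations have the same trace. A trace is defined by linear equations and inequalities, so the midpoint of the two vectors, which is integral, also has that trace. By strict convexity of the exponential, $S<0$ at the midpoint. This is a contradiction, so there are at least $m!$ traces.

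**Part 2.** Only finitely many pairs $(\boldsymbol\gamma,\nu)$ occur over all traces and random strings of length at most $T$. Let $G\ge1$ bound their entries in magnitude, and fix an integer $L>4G$. Define $\mathbf t^\pi$ by $t_k=-L^k$ and $t_{m+k}=-L^{\pi(k)}$. Then $S(\mathbf t^\pi)=0$. For $i<j\le m$, raising $t_i$ by one and lowering $t_j$ by one gives a *neighbor* of $\mathbf t^\pi$ with $S<0$.

With probability at least $3/4$, the algorithm is correct on $\mathbf t^\pi$ and on all its neighbors. Fix random bits for which this holds for at least half of the permutations, and let $\pi$ be one of these.

Call a step *null* if $\boldsymbol\gamma^{\mathsf T}\mathbf t^\pi=0$. Since $L>2G$, at a null step we have

$$\gamma_{m+k}=-\gamma_{\pi(k)}\quad\text{for all }k. \tag{6}$$

At any other step $|\boldsymbol\gamma^{\mathsf T}\mathbf t^\pi|\ge L$, so passing to a neighbor does not change the recorded sign. Each neighbor must nevertheless have a different trace. Hence for all $i<j\le m$, some null step has $\gamma_i\ne\gamma_j$.

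By (6), the trace and the set of null steps then determine $\pi$. There are at most $3^T2^T$ such pairs. □

**Proof of Theorem 3.1.** Assume $n\ge5$, and let $m$ be the largest power of two with $2m+1\le n$. Given $\mathbf z$ with $S\le0$, form

$$\mathbf y=(\mathbf z,\ -1/(2m),\ -1,\dots,-1).$$

We have $|z_k|\le\epsilon^2/256$ and $n\le1/\epsilon$. Substitution in (2) shows that the projection has multiplier $\lambda=-1/(2m)+S/(2m+1)$. Thus $x^*_{2m+1}=-S/(2m+1)$, which vanishes exactly when $S=0$. The reduction takes $O(n)$ operations, and $n^{-2}\le1/(4m^2)$. Lemma 3.2 gives the result. □

*Remark 3.3.* For general instances of (1), the bound $\Omega(n\log n)$ also applies to relative error $1/2$ in the Euclidean norm. Fix $2m$ variables by $\ell_k=u_k=z_k$, with $a_k=1$. Add a variable $x_0\in[0,1/a_0]$ with $a_0=\prod_k|z_k|$, and let $b=0$. Then $x_0^*=-S/a_0$ is either zero or at least $2^M$, while $\|\mathbf z\|_2<1$. Testing $\hat x_0>1$ therefore decides whether $S<0$. So the weights in the norm of Theorem 4.1 cannot be dropped.

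## 4. AN ACCURATE MEDIAN SEARCH

Median search attains linear time by summarizing the variables that have no break point left in the bracket. The usual summary holds $\sum a_iy_i/d_i$ and $\sum a_i^2/d_i$. Evaluating it can involve severe cancellation when the $d_i$ are small.

Algorithm 1 instead stores the positive and negative contributions of these variables at both ends of the bracket $[\alpha,\beta]$. If $\mathcal A$ is the set of variables not yet summarized, then $G_\alpha^\pm$ approximates $\sum_{i\notin\mathcal A}a_ix_i(\alpha)^\pm$, and likewise for $\beta$. To *evaluate* at $\tau\in[\alpha,\beta]$, take $\theta$ from (5) and compute

$$G_\tau^\pm=(1-\theta)G_\alpha^\pm+\theta G_\beta^\pm,\qquad T^\pm=G_\tau^\pm+\sum_{i\in\mathcal A}a_ix_i(\tau)^\pm,\qquad r_\tau=T^+-T^--b. \tag{7}$$

The break points, $\theta$, and $x_i(\tau)$ are exact short numbers. Only the accumulations of $G^\pm$ and $T^\pm$ are rounded, using Proposition 2.1(2).

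> **ALGORITHM 1:** Solve (1) accurately in the norm $\|\cdot\|_a$.
>
> **Initialization:** Let $\alpha$ and $\beta$ be the first and last break points. Set $\mathcal A=\{1,\dots,n\}$ and $G_\alpha^\pm=G_\beta^\pm=0$. Evaluate $r_\alpha$ and $r_\beta$. If $r_\alpha\le0$, return $\mathbf u$. If $r_\beta>0$, return $\boldsymbol\ell$.
>
> **While** some break point lies strictly between $\alpha$ and $\beta$:
>
> 1. Remove from $\mathcal A$ each $i$ that has no such break point. Add $a_ix_i(\alpha)^\pm$ to $G_\alpha^\pm$, and $a_ix_i(\beta)^\pm$ to $G_\beta^\pm$.
> 2. Let $\tau$ be a median of the break points strictly between $\alpha$ and $\beta$, counted with multiplicity. Evaluate at $\tau$.
> 3. If $r_\tau>0$, replace $(\alpha,G_\alpha^\pm,r_\alpha)$ by $(\tau,G_\tau^\pm,r_\tau)$. Otherwise replace $(\beta,G_\beta^\pm,r_\beta)$.
>
> **Output:** Put $\theta=r_\alpha/(r_\alpha-r_\beta)$ and return $\operatorname{fl}\bigl((1-\theta)\mathbf x(\alpha)+\theta\mathbf x(\beta)\bigr)$.

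The sign of $r_\tau$ may be wrong, and the bracket may then lose the root. The proof below does not require correct signs.

THEOREM 4.1. *For a feasible instance of (1) with finite bounds, $\mathbf d\ge\mathbf 0$, and $n\le2^p$, Algorithm 1 uses $O(n)$ operations. It returns $\hat{\mathbf x}=\operatorname{fl}(\tilde{\mathbf x})$, where $\tilde{\mathbf x}$ solves (1) exactly with $b$ replaced by some $\tilde b$ and all other data unchanged. Moreover,*

$$|\tilde b-b|\le\epsilon^3\|\tilde{\mathbf x}\|_a,\qquad \boldsymbol\ell\le\hat{\mathbf x}\le\mathbf u,\qquad \|\hat{\mathbf x}-\mathbf x^*\|_a\le(\epsilon+\epsilon^2)\|\mathbf x^*\|_a .$$

PROOF. Each iteration at least halves the number of interior break points, and after Step 1 this number bounds $|\mathcal A|$. With linear-time selection [Blum et al. 1973], the total cost is $O(n)$.

By Lemma 2.2, the positive and negative parts of a summarized variable are each affine in $\theta$. Without rounding, (7) would therefore give $T^\pm=\sum_ia_ix_i(\tau)^\pm$. Over the entire run, these numbers are built from nonnegative quantities by $O(n)$ additions and multiplications by exact nonnegative factors. We may thus compute them with relative error at most $\epsilon^3$. At every evaluation,

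$$|r_\tau-\phi(\tau)|\le\epsilon^3\|\mathbf x(\tau)\|_a. \tag{8}$$

Suppose the initialization returns $\mathbf u$. Then $r_\alpha\le0\le\phi(\alpha)$, and (8) gives the bound on $\tilde b$ with $\tilde{\mathbf x}=\mathbf u$. The case of $\boldsymbol\ell$ is symmetric.

Otherwise the loop maintains $r_\alpha>0\ge r_\beta$. By Lemma 2.2, the final point $\tilde{\mathbf x}=(1-\theta)\mathbf x(\alpha)+\theta\mathbf x(\beta)$ lies on the path, so it is optimal for $\tilde b=\mathbf a^{\mathsf T}\tilde{\mathbf x}$. Since $(1-\theta)r_\alpha+\theta r_\beta=0$, inequality (8) gives

$$|\tilde b-b|\le\epsilon^3\bigl((1-\theta)\|\mathbf x(\alpha)\|_a+\theta\|\mathbf x(\beta)\|_a\bigr)=\epsilon^3\|\tilde{\mathbf x}\|_a.$$

The equality holds because no component changes sign in the final bracket.

In all cases, (4) now gives $\|\tilde{\mathbf x}-\mathbf x^*\|_a\le\epsilon^3\|\tilde{\mathbf x}\|_a$. Hence

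$$\|\hat{\mathbf x}-\mathbf x^*\|_a\le\frac{\epsilon+\epsilon^3}{1-\epsilon^3}\|\mathbf x^*\|_a\le(\epsilon+\epsilon^2)\|\mathbf x^*\|_a.$$

Finally, $\hat{\mathbf x}$ lies in the box because rounding is monotone and the bounds are floats. □

## 5. SUMS OF QUOTIENTS

A *term* is a number $\sigma w/g$, where $\sigma$ is a power of two, $w$ and $g$ are integers, $1\le|w|\le h$, and $1\le g\le h$. Here $h=2^{O(p)}$ is a fixed power of two. By Proposition 2.1, a nonzero product or quotient of boundedly many elements of $\mathbb F_{p+1}$ can be written as a term in $O(1)$ operations.

THEOREM 5.1. *Let $t_1,t_2,\dots$ be a list of $O(n)$ terms with partial sums $R_j=t_1+\dots+t_j$, and let $\eta=2^{-O(p)}\le1$. Given a uniformly random prime $P$ in a suitable interval $[P_0,2P_0]$ with $P_0=2^{O(p)}$, each of the following tasks takes $O(n\log n)$ operations and fails with probability at most $\epsilon^3$.*

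1. *For a given $j$, find a short number $\hat R$ with $|\hat R-R_j|\le\eta|R_j|$.*
2. *Among $O(n)$ given pairs $(j,\omega)$, where $\omega\ge0$ is a float, select one whose size $\mu=\max(|R_j|,\omega)$ is at most twice the smallest size.*

PROOF. In task 1, use the single pair $(j,0)$. Regard each nonzero $\omega$ as an additional term that belongs to no partial sum. Let $N=O(n)$ bound the number of terms. Choose a power of two $B=2^{O(p)}$ with $B\ge\max(h,N,16/\eta)$.

**Step 1: Shortening the exponent gaps.** Sort the terms by $\sigma$. Split the list into groups wherever two consecutive values of $\sigma$ have ratio greater than $B^{N+3}$. Scale each group by a power of two so that these ratios become exactly $B^{N+3}$ and the largest $\sigma$ becomes $B^{-2}$.

Two estimates hold both before and after this scaling. Let $\sigma_0$ be the least $\sigma$ in a group. A nonzero sum of terms from that group has magnitude at least $\sigma_0B^{-N}$, by passing to a common denominator. The terms of all lower groups have total magnitude at most $\sigma_0B^{-N-1}$.

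Call the highest group in which a sum has a nonzero subtotal its *leading group*. The sum equals that subtotal up to a factor $1\pm1/B$. Consequently:

- the scaling preserves zero sums and leading groups;
- a sum with a higher leading group than another is at least $B-1$ times as large in magnitude;
- for two sums with the same leading group, the scaling changes their ratio by a factor of at most $((B+1)/(B-1))^2<1.3$.

It therefore suffices to solve the scaled task 2 within a factor $1+2B^{-2}$, and the scaled task 1 with relative error $B^{-2}$. In task 1, the leading group of a nonzero sum is then the highest group with $|\hat R|\ge\sigma_0B^{-N}/2$. Undoing the scaling of that group gives relative error at most $3/B\le\eta$.

We now work with the scaled terms. Write each as

$$t=\frac{w}{gB^{m}},\qquad |w|\le B^2,\quad 1\le g\le B,\quad 2\le m\le N(N+3),$$

with $w$, $g$, and $m$ integers. Finding $m$ takes $O(\log N)$ operations, by binary search with the floats $B,B^2,B^4,\dots$. Every size $\mu$ is at most 1, and every nonzero size is at least $B^{-N(N+4)}$. Let $K$ be the least power of two with $K\ge N(N+4)+2$.

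**Step 2: Probing at a given depth.** A probe at depth $k$, where $0\le k<K$, approximates every $B^kR_j$ modulo $P$. For each term, choose a representative of $B^kt$ as follows.

- If $k\ge m$, use $(wB^{k-m}\bmod Pg)/g$. This differs from $B^kt$ by an integer multiple of $P$.
- If $m-6<k<m$, use $B^kt$ itself, which is a quotient of $O(p)$-bit integers.
- If $k\le m-6$, use zero. Here $|B^kt|\le B^{-4}$.

Round the representatives down to multiples of $B^{-4}$, form their partial sums exactly, and reduce these into $(-P/2,P/2]$. The results $\rho_j$ satisfy

$$|\rho_j-(B^kR_j-\nu_jP)|\le B^{-3}\quad\text{for some integers }\nu_j. \tag{9}$$

Given the powers $B^{k-m}\bmod Pg$, a probe costs $O(n)$ operations. A pair *passes* if $\max(|\rho_j|,B^k\omega)\le2$. Taking $P\ge5$, every pair with $B^k\mu\le2-B^{-3}$ passes.

Call $P$ *bad* if some $B^kR_j$ with $0\le k<K$ lies within 3 of a nonzero multiple of $P$. For each $j$ and $k$, at most seven integers lie within that distance, and their magnitudes are at most $B^K$. So there are at most $7(N+1)K^2\log_2B=2^{O(p)}$ bad primes. The interval $[P_0,2P_0]$ contains $\Omega(P_0/\log P_0)$ primes. A suitable $P_0=2^{O(p)}$ thus makes the probability of a bad prime at most $\epsilon^3$.

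Assume from now on that $P$ is not bad. Then every passing pair has $\nu_j=0$ in (9), and in particular $B^k\mu\le3$.

**Step 3: Searching for the depth.** All pairs pass at depth 0. Start with $k=0$. For $\Delta=K/2,K/4,\dots,1$, probe at depth $k+\Delta$, and increase $k$ by $\Delta$ if some pair passes. Finally, probe at the resulting depth $k$.

If $k=K-1$, a passing pair has $\mu\le3B^{1-K}<B^{-N(N+4)}$. Its size is therefore zero, and both tasks are solved.

Otherwise depth $k+1$ was probed and no pair passed, so $B^k\mu>1/B$ for every pair. Among the passing pairs, select one minimizing $\max(|\rho_j|,B^k\omega)$. A pair that does not pass has $B^k\mu>2-B^{-3}$. By (9), the selected value of $B^k\mu$ therefore exceeds the smallest by at most $2B^{-3}$, which is a factor of at most $1+2B^{-2}$. In task 1, $B^{-k}\rho_j$ has relative error at most $B^{-2}$.

**Step 4: Supplying the powers.** A separate exponentiation for each term in each probe would cost another factor $\log n$. Instead, for each term and each power of two $\Delta<K$, tabulate

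$$U_\Delta=B^\Delta\bmod Pg,\qquad U'_\Delta=B^{(-m)\bmod\Delta}\bmod Pg.$$

Modulo $Pg$, we have $U_{2\Delta}=U_\Delta^2$, and $U'_{2\Delta}$ is either $U'_\Delta$ or $U'_\Delta U_\Delta$. The tables cost $O(\log N)$ operations per term.

During Step 3, maintain $B^{k-m}\bmod Pg$ for the terms with $m\le k$. For these terms, the probe at $k+\Delta$ needs one multiplication by $U_\Delta$. If $k<m\le k+\Delta$, then $k+\Delta-m=(-m)\bmod\Delta$, because $\Delta$ divides $k$. The required power is then $U'_\Delta$. Each of the $O(\log n)$ probes thus costs $O(n)$ operations. □

## 6. CORRECT ROUNDING

THEOREM 6.1. *Consider a feasible instance of (1) with finite bounds, $\mathbf d\ge\mathbf 0$, and $n\le2^p$. With failure probability at most $\epsilon^2$, one can compute $\operatorname{fl}(\mathbf x^*)$ and the sets $\{i:x_i^*=\ell_i\}$ and $\{i:x_i^*=u_i\}$ in $O(n\log n)$ operations. In addition, $p^{O(1)}$ operations are used to choose $O(1)$ random primes, independently of the data.*

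*If every nonzero $d_i$ is a power of two, the same output can be computed deterministically in $O(n\log n)$ operations.*

Bisection with Theorem 5.1(1) would cost $O(n\log^2n)$. We reduce the number of calls to a constant by exploiting the fact that *differences* of values of $\phi$ can be computed without cancellation.

Sort the distinct break points as $\tau_0<\dots<\tau_m$, with $\tau_j=(\lambda_j,s_j)$. We allow the list to contain one extra point $\kappa_i(v_i)$ per variable, where $v_i\in\mathbb F_{p+1}$, so $m<4n$. Write $\phi_j=\phi(\tau_j)$. Each $\lambda_j$ is a sum of at most two terms, and each $\phi_j$ is a sum of $O(n)$ terms.

*Piece* $j$ is the interval $[\tau_j,\tau_{j+1}]$, and its *drop* is $\Lambda_j=\phi_j-\phi_{j+1}\ge0$. The piece is *vertical* if $\lambda_j=\lambda_{j+1}$. A *bracket* is an interval $[\tau_\alpha,\tau_\beta]$ with $\alpha<\beta$ and $\phi_\alpha\ge0\ge\phi_\beta$.

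Let $\mathcal F_j=\{i:\kappa_i(u_i)\le\tau_j<\kappa_i(\ell_i)\}$, and put

$$Q_j=\sum_{i\in\mathcal F_j,\ d_i>0}\frac{a_i^2}{d_i},\qquad Q_j'=\sum_{i\in\mathcal F_j,\ d_i=0}a_i.$$

For a vertical piece, $\Lambda_j=(s_{j+1}-s_j)Q_j'$. For any other piece, $Q_j'=0$ and $\Lambda_j=(\lambda_{j+1}-\lambda_j)Q_j$.

A variable belongs to $\mathcal F_j$ for an interval of indices $j$. Add its weight to the $O(\log n)$ nodes that cover this interval in a balanced binary tree, and then sum along the paths from the root. Only nonnegative numbers are added. Hence all drops can be computed to any relative accuracy $2^{-O(p)}$ in $O(n\log n)$ operations.

For a *center* $c\in\{0,\lambda_0,\dots,\lambda_m\}$, define

$$I_j=-b+\sum_{i\notin\mathcal F_j}a_ix_i(\tau_j)+\sum_{i\in\mathcal F_j,\ d_i>0}\frac{a_i(y_i-ca_i)}{d_i}.$$

Then

$$\phi_j=I_j-(\lambda_j-c)Q_j-s_jQ_j'. \tag{10}$$

A variable outside $\mathcal F_j$ is at a bound. As $j$ increases, the contribution of a variable to $I_j$ changes at most twice, each time by $O(1)$ terms. All the $I_j$ are therefore partial sums of a single list of $O(n)$ terms.

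Put $V=2h^5$ and $W=400nV^3$. We need two facts about terms.

- **(S1)** If a sum of at most four terms is nonzero, its magnitude is at least $h^{-5}$ times that of the smallest term. Indeed, the sum has magnitude at least $\sigma_{\min}h^{-4}$, and some term has magnitude at most $h\sigma_{\min}$.
- **(S2)** If $\xi\ne\xi'$ are terms or zero, then $\max(|\xi|,|\xi'|)\le V|\xi-\xi'|$. This is clear if one magnitude is at most half the other, and otherwise follows from (S1).

Piece $j$ is *wide for $c$* if

$$|\lambda_j-c|\le W(\lambda_{j+1}-\lambda_j).$$

A vertical piece is thus wide exactly when $\lambda_j=c$. By (10), with (S2) applied to $s_j$ and $s_{j+1}$ in the vertical case, every wide piece satisfies

$$|I_j-\phi_j|\le W\Lambda_j. \tag{11}$$

Fix a power of two $\eta=2^{-O(p)}$ with $\eta\le\min\bigl(1/(100W^2),\,\epsilon^2/3\bigr)$.

LEMMA 6.2. *Given a bracket and a center $c$, one can find a bracket inside it that is a single piece or contains no piece wide for $c$. This takes at most four calls to Theorem 5.1, assumed to succeed, and $O(n\log n)$ other operations.*

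PROOF. Let $J$ be the set of wide pieces in the bracket, and assume $J\ne\emptyset$. For $j\in J$, compute a float $\omega_j\in[\Lambda_j/2,2\Lambda_j]$. Put

$$\mu_j=\max(|I_j|,\omega_j),\qquad E_j=\max(|\phi_j|,|\phi_{j+1}|).$$

Since $\Lambda_j\le2E_j$, inequality (11) gives $\mu_j\le3WE_j$ and $E_j\le3W\mu_j$. By Theorem 5.1(2), we can therefore find $k\in J$ such that

$$E_k\le18W^2E_j\quad\text{for all }j\in J.$$

Compute $\phi_k$ with relative error $\eta$ by Theorem 5.1(1). Accumulate the drops outward from $k$ to obtain every $\phi_i-\phi_k$ with relative error $\eta$. Add the two approximations exactly to get $\hat\phi_i$. For $j\in J$ and $i\in\{j,j+1\}$,

$$|\hat\phi_i-\phi_i|\le\eta(2E_k+E_j)\le0.37E_j.$$

Let $H_j=\hat\phi_j+\hat\phi_{j+1}$. If $\phi_{j+1}>0$, then $\phi_j+\phi_{j+1}>E_j$, and so $H_j>0$. Similarly, $\phi_j<0$ implies $H_j<0$. Thus, for $j\in J$,

$$H_j>0\ \Rightarrow\ \phi_j\ge0,\qquad H_j\le0\ \Rightarrow\ \phi_{j+1}\le0.$$

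Let $j_2$ be the first element of $J$ with $H_{j_2}\le0$. Let $j_1$ be its predecessor in $J$, or the last element of $J$ if $j_2$ does not exist. Move the left end of the bracket to $\tau_{j_1}$ and the right end to $\tau_{j_2+1}$, whenever these indices exist.

The result is a bracket $[\tau_\alpha,\tau_\beta]$ in which only the first and last pieces can be wide. Find the signs of $\phi_{\alpha+1}$ and $\phi_{\beta-1}$ by Theorem 5.1(1). Return the first piece if $\phi_{\alpha+1}\le0$, the last piece if $\phi_{\beta-1}\ge0$, and $[\tau_{\alpha+1},\tau_{\beta-1}]$ otherwise. □

The next lemma shows that three centers suffice. It depends on the finite precision of the data.

LEMMA 6.3. *Suppose a bracket contains a nonvertical piece, but no piece wide for $0$. Let $k$ minimize $\lambda_{k+1}-\lambda_k$ over its nonvertical pieces. Then all its nonvertical pieces are wide for $\lambda_k$.*

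PROOF. All indices refer to the bracket. Put $L=\max_j|\lambda_j|$ and $\delta=4n/W=1/(100V^3)$. Each gap $\lambda_{j+1}-\lambda_j$ is less than $L/W$, so any two $\lambda_j$ differ by at most $\delta L$. Write $\lambda_j=\zeta_j+\xi_j$, where each summand is a term or zero and $|\xi_j|\le|\zeta_j|$. Then $|\zeta_j|\ge L/3$.

Apply (S1) to $\lambda_{k+1}-\lambda_k$. One of its nonzero summands has magnitude at most $V\delta L<L/3$, so it is $\xi_k$ or $\xi_{k+1}$, up to sign. Let $\zeta$ be the corresponding $\zeta_k$ or $\zeta_{k+1}$. Then $|\lambda_j-\zeta|\le2V\delta L$ for every $j$.

If $\lambda_j\ne\zeta$, apply (S1) to $\zeta_j+\xi_j-\zeta$. It gives $|\xi_j|\le2V^2\delta L$, because the other two summands exceed this bound. Hence

$$|\zeta_j-\zeta|\le4V^2\delta L<L/(3V),$$

and (S2) forces $\zeta_j=\zeta$.

Every $\lambda_j-\zeta$ is therefore a term or zero. By (S2), each nonvertical piece satisfies $|\lambda_j-\zeta|\le V(\lambda_{j+1}-\lambda_j)$. By the choice of $k$,

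$$|\lambda_j-\lambda_k|\le|\lambda_j-\zeta|+|\lambda_k-\zeta|\le2V(\lambda_{j+1}-\lambda_j).$$

Since $2V\le W$, the piece is wide for $\lambda_k$. □

> **ALGORITHM 2:** Find a piece with $\phi_j\ge0\ge\phi_{j+1}$.
>
> Start with the bracket $[\tau_0,\tau_m]$, and stop as soon as it is a single piece.
>
> 1. Apply Lemma 6.2 with center $0$.
> 2. If a nonvertical piece remains, apply Lemma 6.2 with the center $\lambda_k$ of Lemma 6.3.
> 3. Apply Lemma 6.2 with center equal to the common value of the remaining $\lambda_j$.

If Step 3 is reached, then by Lemma 6.3 all remaining pieces are vertical. They are all wide for the last center, so the algorithm ends with a single piece.

**Proof of Theorem 6.1.** Run Algorithm 2, and compute $\phi_j$ and $\phi_{j+1}$ for the resulting piece with relative error $\eta$. If both vanish, then $\mathbf x^*=\mathbf x(\tau_j)$ is a vector of short numbers, and we are done. Otherwise

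$$\mathbf x^*=\frac{|\phi_{j+1}|\,\mathbf x(\tau_j)+|\phi_j|\,\mathbf x(\tau_{j+1})}{|\phi_j|+|\phi_{j+1}|}.$$

No component changes sign on the piece. Substituting the approximate weights therefore gives short numbers $\tilde x_i\in[\ell_i,u_i]$ with

$$|\tilde x_i-x_i^*|\le3\eta|x_i^*|\le\epsilon^2|x_i^*|.$$

The distance from a nonzero float $f$ to any other float is at least $\epsilon|f|$. Hence if $\tilde x_i$ is a float, it equals $\operatorname{fl}(x_i^*)$. Otherwise $\tilde x_i$ lies between two adjacent floats in $[\ell_i,u_i]$, and $\operatorname{fl}(x_i^*)$ is one of them. The choice is determined by comparing $x_i^*$ with their midpoint $v_i\in\mathbb F_{p+1}$.

All these comparisons can be made together. Add the points $\kappa_i(v_i)$ to the list and run Algorithm 2 again. The signs of $\phi$ at the ends of the new piece show whether $\mathbf x^*$ is an endpoint of the corresponding segment or a proper convex combination of its endpoints.

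For each $v\in\{\ell_i,v_i,u_i\}$, the point $\kappa_i(v)$ is not interior to the piece. The two endpoint values of $x_i$ thus lie weakly on the same side of $v$. This determines the sign of $x_i^*-v$ exactly, which gives the rounding and the active set.

At most 28 calls to Theorem 5.1 are made, each with an independent prime. Rejection sampling with a primality test supplies the primes in $p^{O(1)}$ operations, with failure probability at most $\epsilon^3$. The total failure probability is at most $29\epsilon^3\le\epsilon^2$. Sorting and all remaining work take $O(n\log n)$ operations.

Finally, suppose every nonzero $d_i$ is a power of two. The numbers

$$b,\quad a_i,\quad a_i\ell_i,\quad a_iu_i,\quad\text{and, for }d_i>0,\quad a_iy_i/d_i,\quad a_i^2/d_i$$

belong to $\mathbb F_{2p}$. Sort them once by magnitude. At a point $\tau=\kappa_k(v)$, the number $a_k\phi(\tau)$ is a signed sum over four sublists of this list, multiplied respectively by $a_k$, $y_k$, $d_kv$, and $a_kv$. Merging puts its $N=O(n)$ nonzero summands, which lie in $\mathbb F_{4p+1}$, in order of decreasing magnitude in $O(n)$ operations.

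Add the summands exactly in this order, stopping before a summand $t$ if the running sum exceeds $2N|t|/\eta$ in magnitude. The result has relative error at most $\eta$. After $t$ is added, the running sum is a multiple of $2^{\lfloor\log_2|t|\rfloor-4p}$ and has magnitude at most $(2N/\eta+1)|t|$. It therefore has $O(p)$ significant bits, and each addition costs $O(1)$ operations.

Each $\phi_j$ is thus available, with relative error $\eta$, in $O(n)$ deterministic operations. Ordinary bisection can replace Algorithm 2 in the argument above, for a total of $O(n\log n)$. □

## 7. CONCLUSIONS

In the model of Section 2, a feasible problem (1) with finite bounds can be solved in linear time to working accuracy in the weighted 1-norm, however small the diagonal entries are. Correct rounding costs $\Theta(n\log n)$ operations at failure probability $n^{-2}$, apart from the choice of primes. For Euclidean projection, the deterministic cost is also $\Theta(n\log n)$.

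The upper bounds assume that exponents neither overflow nor underflow. The lower bound needs an exponent range that grows with $n$, and it does not cover instructions that read exponents. It therefore does not apply to a fixed IEEE format, where a long accumulator adds floats exactly in linear time. We have not implemented the algorithms, and the constants in Sections 5 and 6 are large. We do not know whether correct rounding for arbitrary $\mathbf d$ can be achieved deterministically in $O(n\log n)$ operations.
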